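\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\hA}{\widehat A}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\fin}{\hfill$\star$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf The Price of Training Against\\ Finitely Many Adversarial Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training becomes an ordinary finite program when the adversarial region is replaced by $M$ perturbations selected before seeing the data. Campi, Car\`e, Crespo, Garatti and Ramponi have shown that the adversarial risk of the resulting predictor can be certified whichever perturbations are used. We ask how the perturbations should be selected, and how much performance must be lost. For linear Support Vector Regression with $d$ inputs, an $\ell_p$ attack with $1<p\le\infty$, and any $M\ge d^3$, we prove that the smallest factor lost with respect to exact adversarial training is, up to constants depending only on $p$,
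\[
\max\Big\{1,\frac{d}{(\ln M)^q}\Big\}^{\alpha(p)},\qquad \frac1p+\frac1q=1,
\]
where $\alpha(p)=(p-1)(2-p)/p^2$ for $p\le2$ and $\alpha(p)=1/2-1/p$ for $p\ge2$. The lower bound covers every random selection of the perturbations. In particular, for $p\ne2$, a bounded loss is achievable precisely when $\ln M$ is at least of order $d^{1-1/p}$, while deterministic selections need order $d$. For all regions invariant under permutations and sign changes, we also give $4d$ perturbations that are, up to logarithmic factors, as good as any polynomial number.
\end{abstract}

\noindent\textbf{Keywords:} Adversarial Learning, Support Vector Methods, Data Augmentation, Random Polytopes.

\section{Introduction}

Adversarial training asks a predictor to be correct on a whole region $A$ around each training example, \cite{Madry}. A simple way to approximate this requirement is to choose a finite set $\hA$ of perturbations, apply them to every example, and run a standard learning algorithm. Campi, Car\`e, Crespo, Garatti and Ramponi \cite{CCCGR} study this procedure for Support Vector Regression (SVR). They certify the risk against the full region $A$ for any $\hA$, including sets that extend beyond $A$. Subsequent work has applied their theory to reachable sets, \cite{PC}, and has obtained certificates that hold simultaneously over the attack radius, \cite{Sim}.

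A certificate assesses a given $\hA$, but it does not tell the user how to choose one. A set that is too small leaves the predictor exposed, and one that is too large gives a needlessly wide prediction band. In the planar example of \cite{CCCGR}, a cross inflated by a factor $3/2$ works well. This leads to the question studied here: \emph{in dimension $d$, how close to exact adversarial training can one come with $M$ perturbations?} Our contributions are the following.
\begin{itemize}
\item[\bf(i)] For $\ell_p$ attacks on linear SVR, we construct a random $\hA$ that enforces all the constraints of exact adversarial training, and we bound the expected increase in cost (Theorem~\ref{th:up}).
\item[\bf(ii)] We prove a matching lower bound for every random $\hA$, even if the adversarial risk is only required to be below $1/2$ (Theorem~\ref{th:low}). The answer is not monotone in $p$. With polynomially many perturbations, the loss is bounded for $p=1$ and $p=2$, but is about $d^{1/8}$ for $p=4/3$.
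\item[\bf(iii)] For every region invariant under permutations and sign changes, we determine the loss for polynomial $M$ up to logarithmic factors (Theorem~\ref{th:sym}).
\end{itemize}

The closest earlier work is by Rajput et al.\ \cite{Rajput}, on linear classification with a Euclidean margin. They show that polynomially many spherical perturbations of a suitably inflated radius secure a constant fraction of the best margin. For arbitrary augmentations, their lower bounds concern the number of points needed to make the margin positive. Deterministic approximation of convex bodies by polytopes is well understood, \cite{BF,CP,Gluskin,Barvinok}, and so are the bodies contained in the convex hull of independent random vectors, \cite{Gluskin,LPRT,GKKMR}. The cases $p=2$ and $p=\infty$ of Theorem~\ref{th:up} follow from these works, and we do not claim them as new. To our knowledge, the optimal trade-off for the other values of $p$, and the lower bound for arbitrary random sets, were not known.

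Section~\ref{sec:svr} states the results, and Section~\ref{sec:ex} gives examples. Section~\ref{sec:opt} considers other learning schemes. The proofs of the theorems are in Sections~\ref{sec:proof} and~\ref{sec:proofsym}.

\section{Finite designs for adversarial Support Vector Regression}\label{sec:svr}

The training set $\mathcal D=\{(u_i,y_i)\}_{i=1}^N$ is an i.i.d.\ sample from an unknown probability $\prob$ on $\R^d\times\R$, with $d\ge2$. We keep the assumption made in \cite{CCCGR}.

\begin{assumption}\label{ass}
Almost surely, $y$ has a conditional density given $u$.\fin
\end{assumption}

\subsection{SVR with an adversarial region}

A parameter $\theta=(w,b,\gamma)$ defines the band $\mathcal P(\theta)=\{(u,y):|y-w^\top u-b|\le\gamma\}$. Given a nonempty compact set $S\subset\R^d\times\R$ of perturbations, consider the program
\begin{align}\label{svr}
\min_{w,\,b,\,\gamma\ge0,\,\xi_i\ge0}\quad&\gamma+\tau\|w\|_2^2+\rho\sum_{i=1}^N\xi_i\\
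\text{subject to:}\quad&|y_i+a_y-w^\top(u_i+a_u)-b|-\gamma\le\xi_i,\quad (a_u,a_y)\in S,\ i=1,\dots,N.\nonumber
\end{align}
Its optimal value is $J_S$ and its solution is $\theta^*_S=(w^*_S,b^*_S,\gamma^*_S)$. Ties are broken by minimizing $\gamma$ and then $|b|$. Throughout, $\tau>0$ and $\rho N>1$ (for $\rho N<1$ the optimal band has zero width).

The adversary acts on the inputs: $A=K\times\{0\}$, where $K=-K$ is a convex body in $\R^d$. The adversarial risk is
\[
\Risk_A(\theta)=\prob\{(u,y):(u,y)+A\not\subseteq\mathcal P(\theta)\}.
\]
Taking $S=A$ gives \emph{exact adversarial training}, which is our benchmark. The procedure of \cite{CCCGR} takes $S=\hA$, a finite set.

The \emph{adversarial complexity} $s^*$ is the number of indices $i$ such that $(u_i,y_i)+A$ is not contained in $\mathcal P(\theta^*_{\hA})$, or some point of $(u_i,y_i)+\hA$ lies on the boundary of this band or outside it. Theorem~2 of \cite{CCCGR} states that, under Assumption~\ref{ass}, for every fixed finite $\hA$ and $\beta\in(0,1)$,
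\begin{equation}\label{cert}
\prob^N\{\Risk_A(\theta^*_{\hA})\le\overline\varepsilon(s^*)\}\ge1-\beta .
\end{equation}
Here $\overline\varepsilon$ is an explicit function satisfying $\overline\varepsilon(k)\le C(k+1+\ln(1/\beta))/N$ for an absolute constant $C$.

\subsection{Designs and their price}

We write $\Pr$ for probability over all the random objects involved.

\begin{definition}[Design and Price]\label{def:price}
A \emph{design} of size $M$ is a random nonempty set $\hA\subset\R^d\times\R$ with at most $M$ points, independent of $\mathcal D$. Its law may depend on $A,N,\rho,\tau$, but not on $\prob$. The design \emph{achieves price $D$} if, for every $\prob$ satisfying Assumption~\ref{ass},
\begin{equation}\label{price}
\Pr\big\{\Risk_A(\theta^*_{\hA})<\tfrac12\ \text{ and }\ \gamma^*_{\hA}\le D\,J_A\big\}\ge0.999 .
\end{equation}\fin
\end{definition}

Requirement \eqref{price} is deliberately weak, because it is the one for which we prove lower bounds. Its second inequality follows both from $J_{\hA}\le DJ_A$ and from $\gamma^*_{\hA}\le D\gamma^*_A$. The designs we construct have a much stronger property. For a compact set $T\subset\R^d$, let $h_T(w)=\max_{t\in T}t^\top w$.

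\begin{definition}[Cover]
A random finite set $T=-T\subset\R^d$ is a \emph{$D$-cover} of $K$ if $K\subseteq\conv T$ for every realization, and $\E\,h_T(w)\le D\,h_K(w)$ for every $w\in\R^d$.\fin
\end{definition}

\begin{proposition}\label{prop:cover}
Let $T$ be a $D$-cover of $K$, independent of $\mathcal D$, and let $\hA=T\times\{0\}$.
\begin{itemize}
\item[(i)] The solution of \eqref{svr} with $S=\hA$ is always feasible for \eqref{svr} with $S=A$.
\item[(ii)] For every training set, $J_A\le J_{\hA}$ and $\E_T J_{\hA}\le J_A+(D-1)h_K(w_A^*)\le DJ_A$.
\item[(iii)] Under Assumption~\ref{ass}, \eqref{cert} holds for every realization of $T$, and $s^*\le1/\rho+d+2$ almost surely.\fin
\end{itemize}
\end{proposition}
\begin{proof}See Section~\ref{sec:prel}.\end{proof}

Suppose that $N$ exceeds a large absolute constant times $1/\rho+d$. Then Markov's inequality and \eqref{cert} with $\beta=1/2000$ show that a $D$-cover achieves price $2000D$.

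\subsection{The optimal price for $\ell_p$ attacks}\label{sec:main}

Let $K=rB_p$, where $r>0$ and $B_p$ is the unit ball of $\ell_p$ in $\R^d$. For $p=1$, the $2d$ vertices of $K$ give a $1$-cover. For $1<p\le\infty$, let $q$ be the conjugate exponent and define
\[
\alpha=\alpha(p)=\begin{cases}\frac1q\big(1-\frac2q\big),&p\le2,\\[1mm] \frac1q-\frac12,&p\ge2,\end{cases}
\qquad\qquad
\Gamma_p(d,M)=\max\Big\{1,\frac d{(\ln M)^q}\Big\}^{\alpha}.
\]

\begin{theorem}\label{th:up}
For every $p\in(1,\infty]$ there is a constant $C_p$ such that, for all $d\ge2$ and $M\ge d^3$, the body $rB_p$ has a $C_p\Gamma_p(d,M)$-cover with at most $M$ points.\fin
\end{theorem}
\begin{proof}See Section~\ref{sec:up}.\end{proof}

\begin{theorem}\label{th:low}
There is an absolute constant $c>0$ with the following property. Let $K=rB_p$, $p\in(1,\infty]$, and let $N$, $\tau>0$ and $\rho>1/N$ be arbitrary. If a design of size $M\ge3$ achieves price $D$, then
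\[
D\ge c\,\Gamma_p(d,M).
\]
If the design is deterministic, then also $D\ge\frac13(d/\ln M)^{\min\{1/q,1/2\}}$.\fin
\end{theorem}
\begin{proof}See Section~\ref{sec:low}.\end{proof}

Thus the optimal price has order $\Gamma_p(d,M)$. For $p\ne2$, it stays bounded as $d$ grows if and only if $\ln M$ is at least of order $d^{1/q}$. This number of perturbations is super-polynomial, but it is sub-exponential for every finite $p$.

The cover in Theorem~\ref{th:up} is built as follows. Take a parameter $L\in[1,d^{1/q}]$, which will have order $\min\{\ln M,d^{1/q}\}$, and set
\begin{equation}\label{H}
H=\big\lceil\max\{L^{q-1},\,Ld^{1-2/q}\}\big\rceil,\qquad \pi_0=1,\qquad \pi_j=e^{-j^{p-1}}\quad(1\le j<H).
\end{equation}
The first term in the maximum prevails for $q\le2$, and the second for $q\ge2$. We have $H\le d$, and $H=1$ if $p=\infty$.
\begin{itemize}
\item[a.] Give the $d$ inputs independent uniform \emph{labels} $\ell_1,\dots,\ell_d$ on the cycle $\mathbb Z_H$. These are drawn once and shared by all perturbations. For $z\in\mathbb Z_H$, let $j_i(z)\in\{0,\dots,H-1\}$ be $\ell_i-z$ modulo $H$.
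\item[b.] To draw a perturbation $t$, choose a uniform \emph{center} $z\in\mathbb Z_H$. Independently for each $i$, let $t_i$ be a uniform random sign with probability $\pi_{j_i(z)}$, and zero otherwise.
\item[c.] Repeat step b independently $R$ times, and let $T_0$ consist of these vectors and their negatives. The cover is a multiple of $T_0$, conditioned on its convex hull containing $K$. The discarded event has probability at most $e^{-d}$.
\end{itemize}

\begin{remark}[related ideas]
Requiring domination surely and small stretch on average is the idea behind Bartal's probabilistic embeddings, \cite{Bartal}. Hashing coordinates at random is common in linear sketching, \cite{IW}. For $2<q<s$, the linear distortion of $\ell_q^d$ in $L_s$ has order $d^{(s-q)(q-2)/(q^2(s-2))}$, see \cite{FJS} and the account in \cite{NS}. This exponent tends to $\alpha(p)$ as $s\to\infty$. None of these results is used below.\fin
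\end{remark}

\subsection{The case of a general invariant region}

Call $K$ \emph{invariant} if it is preserved by permutations and sign changes of the coordinates. Let $\varphi(n)=h_K(e_1+\dots+e_n)$, normalize so that $\varphi(1)=1$, and define
\[
\sigma=\min_{1\le n\le d}\frac{\varphi(n)}{\sqrt n},\qquad
\Gamma(K)=\max_{1\le n\le d}\frac{\varphi(n)}{\max\{1,\sigma\sqrt n\}} .
\]
Two crosses, one along the axes and one randomly rotated, are then nearly optimal among all designs of polynomial size.

\begin{theorem}\label{th:sym}
There are absolute constants $c,C>0$ such that the following hold for every invariant $K$.
\begin{itemize}
\item[(i)] If $U$ is a uniformly random orthogonal matrix, then
\[
T=\Gamma(K)\log_2(2d)\cdot\{\pm e_i,\ \pm\sigma\sqrt d\,Ue_i:\ i=1,\dots,d\}
\]
is a $C\,\Gamma(K)\ln^2(2d)$-cover of $K$.
\item[(ii)] If a design of size $M\ge3$ achieves price $D$, then $D\ge c\,\Gamma(K)/\ln M$.\fin
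\end{itemize}
\end{theorem}
\begin{proof}See Section~\ref{sec:proofsym}.\end{proof}

\section{Application examples}\label{sec:ex}

\subsection{Attacks in various norms}

Table~\ref{tab} evaluates Theorems~\ref{th:up} and~\ref{th:low} for some values of $p$. With polynomially many perturbations, randomization gains a power of $d$ for every $p\in(1,\infty)$. On $[1,2]$, the optimal exponent vanishes at both endpoints and is largest at $p=4/3$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|c|}\hline
$p$&$4/3$&$3/2$&$2$&$4$&$\infty$\\\hline
lower bound, deterministic designs&$d^{1/4}$&$d^{1/3}$&$d^{1/2}$&$d^{1/2}$&$d^{1/2}$\\\hline
optimal price, random designs&$d^{1/8}$&$d^{1/9}$&$1$&$d^{1/4}$&$d^{1/2}$\\\hline
order of $\ln M$ for a bounded price&$d^{1/4}$&$d^{1/3}$&$O(\ln d)$&$d^{3/4}$&$d$\\\hline
\end{tabular}
\caption{The two rows of prices refer to polynomial $M\ge d^3$ and omit logarithmic factors.}\label{tab}
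\end{table}

\subsection{Attacks on a few inputs}

Suppose that the adversary can change at most $k$ inputs, each by at most $1$. Since bands are convex, this is equivalent to $K=B_\infty\cap kB_1$. Here $\varphi(n)=\min\{n,k\}$ and $\sigma=\min\{1,k/\sqrt d\}$. The maximum defining $\Gamma(K)$ is attained at $n=k$, so
\[
\Gamma(K)=\begin{cases}k,&k\le d^{1/3},\\ \sqrt{d/k},&d^{1/3}\le k\le d^{1/2},\\ \sqrt k,&k\ge d^{1/2}.\end{cases}
\]
As the adversary grows stronger, the price for polynomial $M$ rises to $d^{1/3}$, falls to $d^{1/4}$, and rises again to $d^{1/2}$, up to logarithmic factors.

\section{Other schemes of learning through optimization}\label{sec:opt}

Covers can also be used in the general relaxed programs of \cite{CCCGR}. For a compact set $S=-S$, let $V_S$ be the minimum, assumed to be attained, of
\[
c(\theta)+\rho\sum_{i=1}^N\max\Big\{0,\ \max_{a\in S}f(\theta,\delta_i+a)\Big\}.
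\]
Suppose that $\max_{a\in S}f(\theta,\delta+a)=f(\theta,\delta)+h_S(g(\theta))$ for some map $g$ and all such $S$. This holds for linear Support Vector Machines under input attacks, and for a linear constraint with uncertain coefficients.

If $T$ is a $D$-cover of $K$ and $\lambda>1$, then, for every training set,
\[
\Pr\{V_K\le V_T\le V_{\lambda DK}\}\ge1-1/\lambda .
\]
The first inequality holds because $h_K\le h_T$. For the second, apply Markov's inequality to $h_T(g(\theta))$ at a minimizer $\theta$ for $\lambda DK$.

Our results do not extend as they stand to predictors lifted by a nonlinear kernel, whose bands need not be convex. The lower bounds also leave out perturbations that are adapted to the data. Remark~\ref{rem:each} treats the case of a separate random set for each example.

\section{Proof of Theorems \ref{th:up} and \ref{th:low}}\label{sec:proof}

\subsection{Some preliminary facts}\label{sec:prel}

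At an optimum of \eqref{svr}, at most $1/\rho$ of the $\xi_i$ are positive; otherwise a small increase of $\gamma$ would lower the cost. Since $1/\rho<N$, some $\xi_i$ is zero. Subtracting two constraints with that index gives
\begin{equation}\label{range}
\gamma_S^*\ge\tfrac12\big|(a_y-a'_y)-(w_S^*)^\top(a_u-a'_u)\big|\qquad\text{for all }a,a'\in S.
\end{equation}
In particular, $J_A\ge\gamma_A^*\ge h_K(w_A^*)$.

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Put $r_i=y_i-w^\top u_i-b$. For $S=\hA$, the constraints read $|r_i|+h_T(w)-\gamma\le\xi_i$. For $S=A$, they are the same with $h_K$ in place of $h_T$. Since $h_K\le h_T$, we obtain (i) and $J_A\le J_{\hA}$. Conversely, the solution for $A$ becomes feasible for $\hA$ once $\gamma$ is increased by $h_T(w_A^*)-h_K(w_A^*)$. As $w_A^*$ does not depend on $T$, taking expectations gives (ii).

For (iii), apply \eqref{cert} conditionally on $T$. An index contributes to $s^*$ only if $|r_i|+h_T(w)\ge\gamma$ at the optimum. The inequality is strict for at most $1/\rho$ indices. If equality held for $d+3$ indices, then for some signs $\epsilon_i$ their outputs would lie in the subspace $\{(w^\top u_i+b+\epsilon_i b')_i:w,b,b'\}$ of $\R^{d+3}$. This subspace has dimension at most $d+2$. Given the inputs, the event has probability zero by Assumption~\ref{ass}.
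\end{proof}

We shall repeatedly use the following consequence of Jensen's inequality, valid for arbitrarily dependent variables:
\begin{equation}\label{max}
\E\max_{k\le n}Z_k\le\ln n+\max_{k\le n}\ln\E e^{Z_k}.
\end{equation}
Moreover, a sum $Z$ of independent $[0,1]$-valued variables satisfies $\ln\E e^Z\le2\E Z$.

\medskip\noindent{\bf Rationale behind the proofs.} In the construction, the logarithmic moment generating function of $t^\top w$, averaged over the center, does not depend on the labels. For every $w$, some center is at least as good as the average, and this gives containment. For a $w$ fixed in advance, the random labels keep all centers under control, and this bounds the cost.

For the lower bound, we first show that a successful design must approximate $K$ in each fixed direction. We then compare the design on sparse and on dense random directions. A polytope with few vertices treats these almost as a Euclidean ball does, whereas $B_p$ does not.

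\subsection{The proof of Theorem \ref{th:up}}\label{sec:up}

By scaling, take $r=1$. In this subsection, constants are positive and depend only on $p$; unnumbered constants may change from line to line. Fix $L\in[1,d^{1/q}]$, use the notation of \eqref{H}, and put
\[
\Gamma=(d/L^q)^\alpha,\qquad
\psi_j(s)=\ln\big(1+\pi_j(\cosh s-1)\big),\qquad
m(s)=\begin{cases}s^2,&0\le s\le1,\\ s^q,&s\ge1.\end{cases}
\]
Given the labels and the center $z$, we have $\ln\E e^{st_i}=\psi_{j_i(z)}(s)$. Also, $0\le\psi_j(s)\le|s|$ and $1\le\Gamma\le\sqrt d$.

\begin{lemma}\label{lem:psi}
For $s\ge0$ and $0\le j<H$,
\begin{equation}\label{split}
\psi_j(s)\le s\,\mathbf 1\{s>1,\ j\le(2s)^{q-1}\}+\min\{s^2,1\}\sqrt{\pi_j}.
\end{equation}
Moreover, $\sum_{j<H}\psi_j(s)\le Cm(s)$ for all $s\ge0$, and $\sum_{j<H}\psi_j(s)\ge cm(s)$ for $0\le s\le L$.\fin
\end{lemma}
\begin{proof}
If $s\le1$, then $\psi_j(s)\le\pi_js^2$. If $s>1$ and $j>(2s)^{q-1}$, then $j^{p-1}>2s$, because $(p-1)(q-1)=1$; this case does not occur for $p=\infty$. It follows that $\psi_j(s)\le\pi_je^s\le\sqrt{\pi_j}$. This proves \eqref{split}. For $s>1$, at most $2(2s)^{q-1}$ indices satisfy $j\le(2s)^{q-1}$. Since $\sum_j\sqrt{\pi_j}\le C$, the upper bound on the sum follows.

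For $s\le4$, the lower bound follows from $\psi_0(s)=\ln\cosh s\ge cm(s)$. For $4<s\le L$, consider the integers $0\le j<(s/2)^{q-1}$. There are at least $(s/2)^{q-1}$ of them, and all are smaller than $H$. Each has $\pi_j\ge e^{-s/2}$, so that $\psi_j(s)\ge\ln(\pi_j\cosh s)\ge s/2-\ln2\ge s/4$.
\end{proof}

\begin{lemma}[Every direction is reached]\label{lem:tail}
There are constants $c_0,C_0$ such that, for every choice of labels and every $w\ne0$, the vector $t$ of step b satisfies
\[
\Pr\{t^\top w\ge c_0\|w\|_q/\Gamma\}\ge e^{-C_0L}/H .
\]\fin
\end{lemma}
\begin{proof}
By symmetry and homogeneity, assume that $w_i\ge0$ for all $i$ and $\|w\|_q=4\Gamma L$. We first verify that
\begin{equation}\label{mass}
\sum_i m(w_i)\ge HL.
\end{equation}
For $q\ge2$, we have $m(s)\ge s^q$ and $(\Gamma L)^q=L^2d^{1-2/q}\ge HL/2$, which suffices. For $q\le2$, we have $HL\le2L^q$. Write $w=w'+w''$, where $w'$ contains the entries larger than $1$. One of the two parts has $\ell_q$ norm at least $2\Gamma L$. If it is $w'$, the sum in \eqref{mass} is at least $(2L)^q\ge2L^q$. If it is $w''$, the sum is at least $\|w''\|_2^2\ge d^{1-2/q}(2\Gamma L)^2=4L^q$.

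Each center has probability $1/H$. It is therefore enough to find a center $z$ such that
\begin{equation}\label{goal}
\Pr\{t^\top w\ge cL\mid z\}\ge e^{-CL}.
\end{equation}
If some $w_i>L$, take $z=\ell_i$. Then $t_i=1$ with probability $1/2$. Independently, the other coordinates contribute a nonnegative amount with probability at least $1/2$. This gives \eqref{goal}.

Suppose instead that all $w_i\le L$. Lemma~\ref{lem:psi} and the inequality $m(2s)\le Cm(s)$ give
\[
\sum_j\psi_j(w_i)\ge c_1m(w_i),\qquad \sum_j\psi_j(2w_i)\le C_1m(w_i).
\]
Let $\eta=c_1/(2C_1)$. As $z$ runs over $\mathbb Z_H$, the index $j_i(z)$ takes every value once. Averaging over $z$ and using \eqref{mass}, we find a center with
\[
\sum_i\big[\psi_{j_i(z)}(w_i)-\eta\,\psi_{j_i(z)}(2w_i)\big]\ge c_1L/2 .
\]
Keep only the indices whose bracket is positive. Their terms $\psi_{j_i(z)}(w_i)$ add up to at least $c_1L/2$, and each is at most $L$. Hence some subset $I$ of these indices satisfies
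\[
\Psi_1:=\sum_{i\in I}\psi_{j_i(z)}(w_i)\in\Big[\frac{c_1L}2,\frac{c_1L}2+L\Big],\qquad
\Psi_2:=\sum_{i\in I}\psi_{j_i(z)}(2w_i)\le\frac{\Psi_1}\eta\le CL .
\]
Given $z$, the variable $Z=\exp(\sum_{i\in I}t_iw_i)$ has $\E Z=e^{\Psi_1}$ and $\E Z^2=e^{\Psi_2}$. By the Paley--Zygmund inequality, and since $L\ge1$,
\[
\Pr\{Z\ge e^{\Psi_1/2}\mid z\}\ge(1-e^{-\Psi_1/2})^2e^{2\Psi_1-\Psi_2}\ge e^{-CL}.
\]
The coordinates outside $I$ again contribute a nonnegative amount with probability at least $1/2$, independently. This proves \eqref{goal}.
\end{proof}

\begin{lemma}[Expected size in a fixed direction]\label{lem:mean}
For every $w$, with the expectation taken also over the labels,
\[
\E\,h_{T_0}(w)\le\Big(C+\frac{\ln(2RH)}L\Big)\|w\|_q .
\]\fin
\end{lemma}
\begin{proof}
Let $\|w\|_q=1$ and $s_i=L|w_i|$. Then
\begin{equation}\label{mass2}
\sum_i m(s_i)\le2HL.
\end{equation}
Indeed, $\sum_is_i^q=L^q\le HL$. For $q\le2$, use $m(s)\le s^q$. For $q\ge2$, use $m(s)\le s^q+s^2$ and $\sum_is_i^2\le L^2d^{1-2/q}\le HL$.

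Apply \eqref{max} to the $2R$ variables $\pm Lt^\top w$, conditionally on the labels. Together with \eqref{split}, this gives
\begin{equation}\label{XY}
L\,\E h_{T_0}(w)\le\ln(2R)+\E\max_z\sum_i\psi_{j_i(z)}(s_i)\le\ln(2R)+\E\max_zX(z)+\E\max_zY(z),
\end{equation}
where
\[
X(z)=\sum_{i:\,s_i>1}s_i\,\mathbf 1\{j_i(z)\le(2s_i)^{q-1}\},\qquad
Y(z)=\sum_i\min\{s_i^2,1\}\sqrt{\pi_{j_i(z)}} .
\]
For fixed $z$, the $j_i(z)$ are independent and uniform. Thus $Y(z)$ is a sum of independent $[0,1]$-valued variables, with mean at most $(C/H)\sum_im(s_i)\le CL$. By \eqref{max}, $\E\max_zY(z)\le CL+\ln H$.

To bound $X$, define for $k\ge0$
\[
I_k=\{i:s_i>1,\ 2^{-k-1}<|w_i|\le2^{-k}\},\qquad
Q_k(z)=\#\{i\in I_k:j_i(z)\le(2s_i)^{q-1}\}.
\]
We have $|I_k|\le2^{(k+1)q}$ and $\nu_k:=\E Q_k(z)\le(C/H)\sum_{i\in I_k}s_i^{q-1}$.

Let $I_k$ be nonempty. If $z$ is not the label of any index in $I_k$, then $j_i(z+1)=j_i(z)-1$ for all $i\in I_k$, so $Q_k(z+1)\ge Q_k(z)$. Consequently,
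\[
\max_zQ_k(z)=\max_{i\in I_k}Q_k(\ell_i).
\]
Given $\ell_i$, the variable $Q_k(\ell_i)$ is $1$ plus a sum of independent indicators whose total mean is at most $\nu_k$. By \eqref{max}, $\E\max_zQ_k(z)\le(k+1)q+1+2\nu_k$. Since $s_i\le L2^{-k}\le2s_i$ on $I_k$, we obtain from \eqref{mass2}
\[
\E\max_zX(z)\le\sum_{k\ge0}L2^{-k}\big((k+1)q+1+2\nu_k\big)\le CL+\frac CH\sum_{i:\,s_i>1}s_i^q\le CL .
\]
Substitution in \eqref{XY} completes the proof.
\end{proof}

We can now assemble the cover. Let $\lambda=c_0/\Gamma$. The unit sphere of $\ell_q$ has a $\lambda/(2d)$-net, in the $\ell_q$ metric, of cardinality at most $(1+4d/\lambda)^d\le e^{Cd\ln d}$. Choose
\[
R=\lceil C_2\,d^2\ln d\;e^{C_0L}\rceil
\]
with $C_2$ large. By Lemma~\ref{lem:tail} and $H\le d$, the probability that $h_{T_0}<\lambda$ at some point of the net is at most $\exp(Cd\ln d-Re^{-C_0L}/d)\le e^{-d}$. Outside this event, $h_{T_0}\ge\lambda/2$ on the whole sphere, because $h_{T_0}$ is a seminorm with $h_{T_0}(w)\le\|w\|_1\le d\|w\|_q$. Hence
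\[
\Pr\{B_p\subseteq\conv((2/\lambda)T_0)\}\ge1-e^{-d}.
\]
Let $T$ be $(2/\lambda)T_0$, conditioned on this inclusion. Conditioning at most doubles nonnegative expectations. Since $\ln(2RH)\le C(L+\ln d)$, Lemma~\ref{lem:mean} shows that $T$ is a $C\Gamma(1+\ln d/L)$-cover.

Given $M\ge d^3$, take $L=\min\{d^{1/q},\ \ln M/(6C_0)\}$. For $d$ at least some constant $d_0$, we have $L\ge1$ and $2R\le4C_2d^2\ln d\;M^{1/6}\le M$. Moreover, $\ln d\le CL$ and $\Gamma\le C\Gamma_p(d,M)$. This proves the theorem for $d\ge d_0$. For $d<d_0$, the $2d\le M$ points $\pm d^{1/q}e_i$ form a $d_0$-cover.\qed

\subsection{The proof of Theorem \ref{th:low}}\label{sec:low}

Let a design $\hA$ of size $M$ achieve price $D$, and write $\beta_0=10^{-3}$. Define
\[
T=\{(a_u-a'_u)/2:\ a,a'\in\hA\},
\]
so that $T=-T$ and $|T|\le M^2$. Call $\hA$ \emph{flat} if all its points have the same output component.

\begin{lemma}[From risk to geometry]\label{lem:red}
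For every convex body $K=-K$:
\begin{itemize}
\item[(a)] for each $v\in\R^d$, $\Pr\{\hA\text{ is flat and }h_T(v)\le Dh_K(v)\}\ge1-\beta_0$;
\item[(b)] for each $x\in K$, $\Pr\{x\in\conv T\}\ge1-2\beta_0$.\fin
\end{itemize}
\end{lemma}
\begin{proof}
Let $\eta\in(0,1)$, and let $\zeta$ be uniform on $[-\eta^2,\eta^2]$, independent of the other variables that generate a data point. This noise ensures Assumption~\ref{ass} in both constructions below.

(a) Let $u$ be centered Gaussian with covariance $\eta^{-2}I$, and let $y=\eta v^\top u+\zeta$. Taking $w=\eta v$ and $b=0$ shows that
\[
J_A\le\eta h_K(v)+\eta^2(1+\tau\|v\|_2^2).
\]
For any $\theta$, the residual $y-w^\top u-b$ is Gaussian given $\zeta$, with standard deviation $s=\|w/\eta-v\|_2$. If $s>0$, it falls in $[-\gamma,\gamma]$ with probability at most $\gamma/s$. Since $0\in K$, the inequality $\Risk_A(\theta)<1/2$ therefore forces $s\le2\gamma$.

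On the event in \eqref{price}, put $v'=w^*_{\hA}/\eta$. By the preceding bounds and \eqref{range}, there is a number $\kappa$, independent of $\eta$ and $\hA$, such that
\[
\|v'-v\|_2\le\kappa\eta,\qquad
\frac12\Big|\frac{a_y-a'_y}\eta-v'^\top(a_u-a'_u)\Big|\le Dh_K(v)+\kappa\eta\quad\text{for all }a,a'\in\hA .
\]
Let $E_\eta$ be the event that such a $v'$ exists. It depends only on $\hA$ and has probability at least $1-\beta_0$. Hence, with probability at least $1-\beta_0$, the events $E_{1/n}$ occur for infinitely many $n$. Passing to the limit along these $n$ gives $a_y=a'_y$ for all pairs, and $h_T(v)\le Dh_K(v)$.

(b) Let $\epsilon$ be a uniform random sign, and let $u=\epsilon x$ and $y=\epsilon\eta+\zeta$. Suppose that $\Risk_A(\theta)<1/2$. For each sign $\epsilon$, the band must then contain the adversarial region of some point $(\epsilon x,\epsilon\eta+\zeta_\epsilon)$ with $|\zeta_\epsilon|\le\eta^2$. That region contains $(0,\epsilon\eta+\zeta_\epsilon)$, because $-\epsilon x\in K$. Comparing the two signs gives
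\begin{equation}\label{need}
\gamma\ge\eta-\eta^2 .
\end{equation}

Now fix a flat realization of $\hA$ with $x\notin\conv T$. By separation, there is a $v$ with $h_T(v)<v^\top x=1$. Take $w=\eta v$, and let $b$ be the midpoint of the range of $a_y-w^\top a_u$ over $\hA$. Half of this range is $\eta h_T(v)$. Thus, for every training set in the support of $\prob^N$,
\[
\gamma^*_{\hA}\le J_{\hA}\le\eta h_T(v)+\eta^2(1+\tau\|v\|_2^2).
\]
For all sufficiently small $\eta$, this violates \eqref{need}, so the risk is at least $1/2$. Letting $\eta\to0$, Fatou's lemma and \eqref{price} give $\Pr\{\hA\text{ is flat},\ x\notin\conv T\}\le\beta_0$. By (a), $\hA$ fails to be flat with probability at most $\beta_0$.
\end{proof}

The next lemma uses Lindeberg's replacement method on a smoothed maximum, as in \cite{Chatterjee}. Allowing a constant ratio between the variances removes the usual third-order error.

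\begin{lemma}[Comparison]\label{lem:comp}
Let $T'\subset[-D,D]^d$ be finite and nonempty. Let $X$ and $Y$ each have independent, symmetric coordinates in $[-1,1]$, with $\E Y_i^2\ge e^4\E X_i^2$ for all $i$. Then
\[
\E h_{T'}(X)\le\E h_{T'}(Y)+D\ln|T'| .
\]\fin
\end{lemma}
\begin{proof}
The function $F(w)=D\ln\sum_{t\in T'}e^{t^\top w/D}$ satisfies $h_{T'}\le F\le h_{T'}+D\ln|T'|$. Fix all coordinates except the $i$-th, and let $g(s)$ be $F$ as a function of that coordinate. Then $Dg''(s)$ is the variance of $t_i$ under the probability on $T'$ proportional to $e^{t^\top w/D}$.

For $|s|\le1$, the weights of this probability are within a factor $e^2$ of their values at $s=0$. A variance is the minimum over $a$ of the mean of $(t_i-a)^2$. Hence $e^{-2}g''(0)\le g''(s)\le e^2g''(0)$. Taylor's formula gives
\[
\E g(X_i)\le g(0)+\tfrac12e^2g''(0)\E X_i^2\le g(0)+\tfrac12e^{-2}g''(0)\E Y_i^2\le\E g(Y_i).
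\]
Take $X$ and $Y$ independent and replace the coordinates one at a time. This yields $\E F(X)\le\E F(Y)$.
\end{proof}

\begin{lemma}\label{lem:gen}
Let $K$ be invariant, with $\varphi(1)=1$. Then $D\ge1$ and, for all $n,n'\in\{1,\dots,d\}$,
\begin{equation}\label{star}
D\ge c\,\frac{\varphi(n)/\sqrt n}{\varphi(n')/\sqrt{n'}+\ln M/\sqrt{\min\{n,n'\}}},
\end{equation}
where $c>0$ is an absolute constant.\fin
\end{lemma}
\begin{proof}
For $w\in\{0,\pm1\}^d$, let $|w|$ be the number of nonzero entries. Put $x(w)=\varphi(|w|)w/|w|$, with $x(0)=0$ and $\varphi(0)=0$. Then $x(w)\in K$: it is obtained by averaging a maximizer of $a^\top w$ on $K$ over the signed permutations that fix $w$. It follows that $\varphi(k)/k$ is nonincreasing. Also, $\varphi$ is nondecreasing, by invariance under sign changes. Lemma~\ref{lem:red} with $v=x=e_1$ gives $D\ge1$.

Let $W_k$ be independent of $T$, with independent coordinates equal to $+1$ or $-1$ with probability $k/(2d)$ each, and zero otherwise. Consider the three functions of $T$
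\[
\frac{\#\{i:h_T(e_i)>D\}}d,\qquad
\Pr\{h_T(W_{n'})>D\varphi(|W_{n'}|)\mid T\},\qquad
\Pr\{x(W_n)\notin\conv T\mid T\}.
\]
By Lemma~\ref{lem:red}, their sum has expectation at most $4\beta_0$. Fix a realization of $T$ for which each is at most $0.01$. Let $G=\{i:h_T(e_i)\le D\}$, and write $w^G$ for $w$ with the coordinates outside $G$ set to zero. Define $S_k=\E h_T(W_k^G)$.

\medskip\noindent\textsc{Upper bound on $S_{n'}$:} Put $t_0=100D\varphi(n')$. With probability at least $0.99$ we have $|W_{n'}|\le100n'$, and then $\varphi(|W_{n'}|)\le100\varphi(n')$. Hence $\Pr\{h_T(W_{n'})>t_0\}\le0.02$. Flipping the signs outside $G$ shows that $W_{n'}^G$ is the average of two vectors distributed as $W_{n'}$. Therefore $Z=h_T(W^G_{n'})$ satisfies $\Pr\{Z>t_0\}\le0.04$.

Now $Z$ is the seminorm of a sum of independent symmetric vectors, each of seminorm at most $D$. For such a sum, the Hoffmann-J\o rgensen inequality \cite[Proposition 6.7]{LT} states that $\Pr\{Z>2t+D\}\le4\Pr\{Z>t\}^2$ for all $t>0$. Integration gives
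\[
\E Z\le D+2t_0+8\int_{t_0}^\infty\Pr\{Z>t\}^2\,dt\le D+2t_0+0.32\,\E Z .
\]
Thus $S_{n'}\le300D\varphi(n')$.

\medskip\noindent\textsc{Lower bound on $S_n$:} The count $|W_n^G|$ is binomial with mean $\mu\ge n/2$. By the Paley--Zygmund inequality, it is at least $n/4$ with probability at least $\mu/(4(1+\mu))\ge1/12$. Hence, with probability at least $1/12-0.02>0.06$, we have simultaneously
\[
|W_n^G|\ge n/4,\qquad |W_n|\le100n,\qquad x(W_n)\in\conv T.
\]
On this event,
\[
h_T(W_n^G)\ge x(W_n)^\top W_n^G=|W_n^G|\,\frac{\varphi(|W_n|)}{|W_n|}\ge\frac{\varphi(n)}{400}.
\]
Thus $S_n\ge10^{-4}\varphi(n)$.

\medskip\noindent\textsc{Comparison of $S_n$ and $S_{n'}$:} The set $T'=\{t^G:t\in T\}$ lies in $[-D,D]^d$. Put $k=\min\{n,n'\}$, and apply Lemma~\ref{lem:comp} to $X=e^{-2}\sqrt{k/n}\,W_n$ and $Y=\sqrt{k/n'}\,W_{n'}$. After division by $\sqrt k$, we obtain
\[
e^{-2}\frac{S_n}{\sqrt n}\le\frac{S_{n'}}{\sqrt{n'}}+\frac{2D\ln M}{\sqrt k}.
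\]
The two bounds above now give \eqref{star}.
\end{proof}

Lemma~\ref{lem:gen} uses only the conclusions of Lemma~\ref{lem:red}, which are preserved when $K$ and $T$ are rescaled together. We may thus take $K=B_p$, for which $\varphi(n)=n^{1/q}$. Write $\Lambda=\ln M\ge1$. If $\Lambda^q\ge d$, then $D\ge1=\Gamma_p(d,M)$. Otherwise, there are two cases.
\begin{itemize}
\item[-] For $q\le2$, take $n=d$ and $n'=\lceil\Lambda^q\rceil\le d$. The denominator in \eqref{star} is at most $2(n')^{1/q-1/2}$. Therefore
\[
D\ge\tfrac c2(d/n')^{1/q-1/2}\ge\tfrac c4(d/\Lambda^q)^\alpha .
\]
\item[-] For $q\ge2$, take $n'=d$ and $n=\lceil\Lambda^2d^{1-2/q}\rceil\le d$. The denominator is at most $2d^{1/q-1/2}$. Therefore
\[
D\ge\tfrac c2(d/n)^{1/2-1/q}\ge\tfrac c4(d^{2/q}/\Lambda^2)^{1/2-1/q}=\tfrac c4(d/\Lambda^q)^\alpha .
\]
\end{itemize}

For a deterministic design, Lemma~\ref{lem:red} gives $B_p\subseteq\conv T\subseteq DB_p$. The remaining estimate is classical, cf.\ \cite{CP}. Let $\epsilon$ be a vector of independent uniform signs, so that $d^{1/q}\le\E h_T(\epsilon)$. By \eqref{max} and rescaling, any set $T'$ of at most $M^2$ vectors satisfies $\E h_{T'}(\epsilon)\le2\sqrt\Lambda\max_{t\in T'}\|t\|_2$.

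For $p\ge2$, each $t\in T$ has $\|t\|_2\le Dd^{1/2-1/p}$, and hence $D\ge\frac12\sqrt{d/\Lambda}$. For $p\le2$, split each $t$ according to whether $|t_i|>D\Lambda^{-1/p}$. The large entries have $\ell_1$ norm at most $D\Lambda^{1/q}$. The others have $\ell_2$ norm at most $D\Lambda^{1/2-1/p}$. Hence $d^{1/q}\le3D\Lambda^{1/q}$, which completes the proof.\qed

\begin{remark}[a separate set for each example]\label{rem:each}
Suppose that example $i$ receives its own set $\hA_i\ni0$ of at most $M$ points, as in \cite{Rajput}. Let the sets have any joint law, chosen independently of $\prob$ and $\mathcal D$, and let $\rho>1$. Then all $\xi_i$ vanish at the optimum, so $|a_y-(w^*)^\top a_u|\le2\gamma^*$ for every $a\in\bigcup_i\hA_i$. The proof of Lemma~\ref{lem:red} applies to $T=\{\pm a_u:a\in\bigcup_i\hA_i\}$, with $2D$ in (a), with $b=0$ in (b), and with ``flat'' meaning that all $a_y$ are zero. Thus the price is at least $c\,\Gamma_p(d,NM)$.\fin
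\end{remark}

\section{Proof of Theorem \ref{th:sym}}\label{sec:proofsym}

(i) Let $w_{(1)}\ge\dots\ge w_{(d)}$ be the ordered absolute values of the entries of $w$. Splitting them into dyadic blocks and using invariance gives, for every $n$,
\begin{equation}\label{dyadic}
\varphi(n)w_{(n)}\le h_K(w)\le\sum_{k=0}^{\lfloor\log_2d\rfloor}\varphi(2^k)w_{(2^k)}.
\end{equation}
Put $g(w)=\max\{\|w\|_\infty,\sigma\|w\|_2\}$ and $\kappa=\Gamma(K)\log_2(2d)$. Since $\max\{1,\sigma\sqrt n\}w_{(n)}\le g(w)$, the right side of \eqref{dyadic} is at most $\kappa g(w)$. For every orthogonal $U$,
\[
h_T(w)=\kappa\max\{\|w\|_\infty,\ \sigma\sqrt d\,\|U^\top w\|_\infty\}\ge\kappa g(w)\ge h_K(w).
\]
Thus $K\subseteq\conv T$.

The left side of \eqref{dyadic} gives $\|w\|_\infty\le h_K(w)$ and $\sigma w_{(n)}\le h_K(w)/\sqrt n$. Hence $\sigma\|w\|_2\le\sqrt{1+\ln d}\;h_K(w)$. A coordinate $Z$ of a uniform point on the sphere of radius $\sqrt d$ satisfies $\E e^{sZ}\le e^{s^2/2}$, because its even moments are at most the Gaussian ones. By \eqref{max}, $\E\sqrt d\,\|U^\top w\|_\infty\le\sqrt{2\ln(2d)}\,\|w\|_2$. Therefore
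\[
\E h_T(w)\le\kappa\Big(1+\sqrt{2\ln(2d)(1+\ln d)}\Big)h_K(w)\le C\,\Gamma(K)\ln^2(2d)\,h_K(w).
\]

(ii) In \eqref{star}, choose $n'$ to attain the minimum defining $\sigma$. Since $\varphi(n')\ge1$, we have $1/\sqrt{n'}\le\sigma$. The denominator in \eqref{star} is thus at most $2\ln M\cdot\max\{\sigma,1/\sqrt n\}$. Maximizing over $n$ gives $D\ge c\,\Gamma(K)/(2\ln M)$.\qed

\end{document}
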